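\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{defi}[thm]{Definition}

\begin{document}

\title[Null controllability with unknown disturbances]{Local null controllability of smooth control-affine systems with small unknown disturbances. The exact decay threshold and the null controllable region}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study exact steering to the origin, at a fixed time $T$, of the system $\dot x=f_0(x)+\sum_iu_if_i(x)+d(t)$, where the disturbance is unknown and $|d(t)|\le M_d(1-t/T)^\eta$. Let the vector fields be $C^\infty$, and let the origin be a small-time locally null controllable equilibrium of the undisturbed system. We prove that a bounded feedback succeeds for some $M_d>0$ if and only if $\eta\ge r-1$. Here $r$ is the least number such that the Lie brackets of length at most $r$ containing a control field span $\R^n$ at the origin. Below this threshold, no causal controller obeying the same bound succeeds from any initial state. At and above it, the states that can be served for some $M_d>0$ are exactly those that the undisturbed system can steer to zero before time $T$. The theorem extends to continuous disturbance envelopes and to control bounds that decay like a power. In an example of dimension $n\ge4$ the threshold is $n-2$, whereas locally Lipschitz feedbacks that vanish at the origin need $\eta\ge2n-4$. For a $C^2$ drift, a constant input matrix and a controllable linearization of index $\nu$, we also give an explicit feedback and an explicit region when $\eta\ge\max\{\nu-1,2\nu-4\}$.
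\end{abstract}

\keywords{Nonlinear systems, null controllability, null controllable region, unmatched disturbances, prescribed-time control, Lie brackets.}
\subjclass[2020]{93B05, 93C10, 93B52, 93C73}

\maketitle

\section{Introduction}

The subject of this paper is the null controllability of the system
\begin{equation}\label{sys}
\dot x=F(x,u)+d(t),\qquad F(x,u)=f_0(x)+\sum_{i=1}^mu_if_i(x),\qquad x(0)=x_0\in\R^n,
\end{equation}
on a fixed interval $[0,T]$. The disturbance $d$ may act in every direction and is not known to the controller. The control and the disturbance obey
\begin{equation}\label{bounds}
|u(t)|\le\Phi(T-t)^\alpha,\qquad |d(t)|\le M_d\,\rho(t),
\end{equation}
where $\Phi>0$, $\alpha\ge0$, and the envelope $\rho:[0,T]\to[0,\infty)$ is continuous and not identically zero. The case $\alpha=0$ is the usual amplitude constraint. The vector fields are $C^\infty$ unless we say otherwise. Vrabel \cite{Vrabel} considered the system
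\begin{equation}\label{sysV}
\dot x=f(x)+Bu+w(t),\qquad |f(0)+w(t)|\le M_d\Big(1-\frac tT\Big)^\eta,
\end{equation}
which has the form \eqref{sys} with $f_0=f-f(0)$, $d=f(0)+w$ and the columns of $B$ as control fields. For this system we write $A=(\partial f/\partial x)(0)$. If $(A,B)$ is controllable, its controllability index $\nu$ is the least integer with $\rank(B,AB,\dots,A^{\nu-1}B)=n$.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced matrix norm, $\top$ denotes transposition, and $e^{tY}$ is the flow of a vector field $Y$. The time to go is $s=T-t$. For $W=\diag(p_j)$ and $\lambda>0$ we put $\lambda^W=\diag(\lambda^{p_j})$. Measurable controls and continuous disturbances that satisfy \eqref{bounds} are called \emph{admissible}. An \emph{admissible feedback} is a continuous map $v:[0,T)\times\R^n\to\R^m$, locally Lipschitz in $x$, with $|v(t,x)|\le\Phi(T-t)^\alpha$.

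\begin{defi}\label{def_robust}
A set $V\subset\R^n$ is {\bf robustly steered} to the origin if there are $M_d>0$ and an admissible feedback such that, for all $x_0\in V$ and all admissible $d$, the closed-loop solution exists on $[0,T)$ and tends to $0$ as $t\to T$. The {\bf null controllable region} $\mathcal X_0$ consists of the points $x_0$ for which $\{x_0\}$ is robustly steered. The system is {\bf robustly locally null controllable} if some neighborhood of the origin is robustly steered.
\end{defi}

Our negative results allow a much larger class of controllers. A \emph{causal strategy} assigns an admissible control to each admissible disturbance, in such a way that two disturbances which agree on $[0,t]$ receive controls which agree almost everywhere on $[0,t]$. Such a controller may use memory and may measure the present value of $d$.

\begin{defi}\label{def_step}
By a {\bf bracket} we mean one of $f_1,\dots,f_m$, or an iterated Lie bracket of $f_0,\dots,f_m$ that contains at least one of them. The {\bf rank condition} holds at a point if the brackets span $\R^n$ there. Give $f_0$ the weight $1$ and $f_i$ a weight $\theta_i>0$. The weight of a bracket is the sum of the weights of its factors. The {\bf step} is the least $r$ such that the brackets of weight at most $r$ span $\R^n$ at the origin; it is $\infty$ if the rank condition fails there. We write $r_\alpha$ for the step when $\theta_1=\dots=\theta_m=1+\alpha$.
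\end{defi}

For $d=0$ the theory is classical. Kalman's rank test settles the linear case, and a controllable linearization gives local controllability of a nonlinear system \cite{LeeMarkus}. The rank condition above is the strong accessibility condition of Sussmann and Jurdjevic \cite{SJ}. Coron \cite{Coron95} showed that a large class of small-time locally controllable systems can be stabilized in finite time by continuous time-varying feedback; see also \cite{CoronBook}.

For the disturbed system \eqref{sysV} with $f\in C^2$, the main theorem of \cite{Vrabel} gives local null controllability by a feedback $Kx/(\omega(T-t))$. Besides the controllability of $(A,B)$ and the smallness of $M_d$, it assumes inequalities that link the closed-loop spectrum to $\|A\|$ and $\eta$. In Section~\ref{sec_global} we show that these inequalities force $\rank B=n$. Thus that theorem does not reach any underactuated system.

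Gains that grow as $t\to T$ are now studied under the name of prescribed-time control. Song, Wang, Holloway and Krsti\'c \cite{Song} reject matched disturbances for systems in normal form. Uncertain nonlinearities subject to structural and growth conditions are treated in \cite{KKK,ZhouShi}, and linear systems with saturated inputs in \cite{XieZhou}. The work closest to ours is that of Chitour, Ushirobira and Bouhemou \cite{CUB}. They recast such designs for a chain of integrators as a time-dependent dilation, observe that the dilation amplifies unmatched disturbances, and for those disturbances prove estimates of input-to-state type instead of exact arrival. The known limitations of prescribed-time control concern measurement noise \cite{Aldana} and the size of the gains \cite{AbdelAal}. Reaching a target against every disturbance is also a differential game, with an abstract solution in terms of tubes or stable bridges \cite{BR,KS}. For linearized interception models, a necessary and sufficient condition for a zone of point capture is given in \cite{HS}. We know of no earlier result that determines, for general nonlinear systems, how fast an unmatched disturbance has to vanish.

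Theorem~\ref{main} answers this question. It uses the following standard hypothesis on the undisturbed system, which is weaker than controllability of the linearization.
\begin{itemize}
\item[(C)] $f_0(0)=0$, and for each $\epsilon>0$ all states in some neighborhood of the origin can be steered to $0$ in time $\epsilon$ with $d=0$ and $|u|\le\epsilon$.
\end{itemize}
If (C) holds and $r_\alpha<\infty$, we prove that robust local null controllability is equivalent to the decay condition
\begin{itemize}
\item[(D)] $\displaystyle\int_{T-s}^T\rho(t)\,dt=O(s^{r_\alpha})$ as $s\to0^+$,
\end{itemize}
and we identify $\mathcal X_0$ exactly. For the envelope in \eqref{sysV}, (D) means $\eta\ge r_\alpha-1$. The feedback holds the state in a shrinking tube around a self-similar curve, and it need not vanish at the origin. Example~\ref{ex_gap} shows that this is essential: there, locally Lipschitz feedbacks with $v(t,0)=0$, which include all linear prescribed-time laws, need twice the optimal exponent. Theorem~\ref{main} gives no numerical value of $M_d$ and asks for more smoothness than \cite{Vrabel}. For that reason Section~\ref{sec_explicit} adds an explicit result for \eqref{sysV} with $f\in C^2$.

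\section{Technical results: graded coordinates and regular trajectories}

The three lemmas of this section are versions of known tools, and we prove them in the form that we need. The first is the nilpotent approximation in privileged coordinates \cite{BS,Hermes}, applied in space-time and with real weights.

\begin{lem}\label{lem_coord}
Let the step $r$ for the weights $\theta_1,\dots,\theta_m$ be finite. There are $W=\diag(p_1,\dots,p_n)$, with $0<p_1\le\dots\le p_n=r$, and smooth coordinates $(s,z(s,x))$ near $(s,x)=(0,0)$, with $z(0,0)=0$, in which \eqref{sys} reads
\begin{equation}\label{sysz}
\dot z=\sum_{i=1}^mu_iG_i(s,z)+H(s,z)d,\qquad H=\partial z/\partial x,
\end{equation}
and which have the following properties.
\begin{itemize}
\item[(a)] As $\lambda\to0^+$, the map $\lambda^{\theta_i}\lambda^{-W}G_i(\lambda s,\lambda^Wz)$ converges, uniformly on compact sets, to a polynomial map $\hat G_i(s,z)$.
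\item[(b)] The system
\begin{equation}\label{limit}
\frac{da}{d\tau}=Wa+\sum_{i=1}^mb_i\hat G_i(1,a),
\end{equation}
with state $a$ and control $b$, satisfies the rank condition at every point.
\end{itemize}
\end{lem}

\begin{proof}
On $\R^{1+n}$ put $X_0=f_0-\partial_s$ and $X_i=f_i$ for $i\ge1$. Replacing $f_0$ by $X_0$ does not change any bracket. Let $L^\ell$ be the real span of the brackets of weight at most $\ell$, together with $X_0$ if $\ell\ge1$. Then $[L^\ell,L^{\ell'}]\subset L^{\ell+\ell'}$. Put $Y_0=-X_0$ and $p_0=1$. Going through the brackets in order of weight, select $Y_1,\dots,Y_n$, of weights $p_1\le\dots\le p_n=r$, such that for every $\ell$ the vectors $Y_j(0)$ with $0\le j\le n$ and $p_j\le\ell$ form a basis of $L^\ell(0)$. Define coordinates by the map
\[
(z_0,\dots,z_n)\mapsto e^{z_0Y_0}\circ e^{z_1Y_1}\circ\dots\circ e^{z_nY_n}(0).
\]
Then $z_0=s$ and $X_0=-\partial/\partial z_0$, and the other $X_i$ have no $z_0$-component. This gives \eqref{sysz}. Moreover $Y_j(0)=\partial/\partial z_j$, and for every smooth function $\phi$ and multi-index $\beta$,
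\begin{equation}\label{derivs}
\partial^\beta\phi(0)=(Y_n^{\beta_n}\cdots Y_0^{\beta_0}\phi)(0).
\end{equation}

We claim that, if $Z_k\in L^{\ell_k}$ for $k=1,\dots,q$, then the functional $\phi\mapsto(Z_1\cdots Z_q\phi)(0)$ is a linear combination of the functionals \eqref{derivs} with $\langle p,\beta\rangle\le\ell_1+\dots+\ell_q$. We use induction on $q$, the case $q=0$ being trivial. Write each $Z_k$ as a constant linear combination of the $Y_j$ with $p_j\le\ell_k$, plus a field $N_k\in L^{\ell_k}$ with $N_k(0)=0$, and expand the product. Exchanging two neighboring factors changes a product by a product of $q-1$ factors with the same total weight, which the induction hypothesis covers. So the factors may be reordered. If a product contains some $N_k$, we move it to the far left, and the value at $0$ is zero. The other products can be put in the order \eqref{derivs}. This proves the claim.

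Let $Z\in L^\ell$ have components $Z^j=Zz_j$. The claim with $\phi=z_j$, together with \eqref{derivs}, shows that $\partial^\beta Z^j(0)=0$ whenever $\langle p,\beta\rangle<p_j-\ell$. By Taylor's formula, the functions
\[
\lambda^{\ell-p_j}Z^j(\lambda^{p_0}z_0,\dots,\lambda^{p_n}z_n)
\]
converge with all derivatives, uniformly on compact sets, to the sum $\hat Z^j$ of the Taylor monomials with $\langle p,\beta\rangle=p_j-\ell$. This proves (a).

The rescaled field is $\lambda^\ell$ times the pull-back of $Z$ by a dilation, so the passage to the limit commutes with Lie brackets. Hence $\hat Y_0,\dots,\hat Y_n$ belong to the Lie algebra generated by $\partial_s$ and the fields $\hat G_i\cdot\partial_z$. Their determinant equals $1$ at the origin and is a weighted homogeneous polynomial of degree zero, so it is identically $1$. This Lie algebra therefore has rank $n+1$ everywhere. On $\{s>0\}$ use the variables $\tau=-\ln s$ and $a=s^{-W}z$. By homogeneity,
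\[
-s\,\partial_s=\partial_\tau+Wa\cdot\partial_a,\qquad s^{\theta_i}\hat G_i(s,z)\cdot\partial_z=\hat G_i(1,a)\cdot\partial_a .
\]
Multiplying the generators by nonvanishing functions does not change the rank. So the fields on the right generate a Lie algebra of rank $n+1$, which is statement (b).
\end{proof}

A solution of $\dot y=F(y,u)$ on a compact interval $J$, with a bounded measurable control, is called \emph{regular} if the linearization along it is controllable on $J$, that is, if its Gramian is invertible. We use three elementary facts.
\begin{itemize}
\item Regularity is equivalent to the existence of smooth variations $\omega_1,\dots,\omega_n$, supported in the interior of $J$, such that the endpoint produced by $u+\sum c_j\omega_j$ is a local diffeomorphism of $c$ near $c=0$.
\item A solution that is regular on a subinterval is regular on $J$.
\item Since the Gramian is continuous, regularity survives small changes of the initial or final point, small $L^1$ changes of $u$, and a slight shortening of $J$.
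\end{itemize}
The next lemma is a simple case of results of Sontag \cite{Sontag} and Coron \cite{Coron94}. Its proof is Krener's maximal rank argument \cite{Krener}.

\begin{lem}\label{lem_regular}
Let the rank condition hold at $y^*$. For every sufficiently small $h>0$ and every continuous $\varphi:(0,h)\to(0,\infty)$ there is $u\in C_c^\infty((0,h);\R^m)$, with $|u|<\min\{1,\varphi\}$, whose solution with $y(0)=y^*$ is regular on $[0,h]$. The same is true with $y(h)=y^*$ in place of $y(0)=y^*$.
\end{lem}

\begin{proof}
The second statement follows from the first by reversing time. Take $h$ so small that all solutions from $y^*$ with $|u|\le1$ exist on $[0,h]$ and stay in the open set where the rank condition holds. For a control $u$ in the stated class, let $E(u)$ be the subspace that the linearization can reach from $0$ at time $h$. Choose $u$ with $k=\dim E(u)$ maximal, and variations $\omega_1,\dots,\omega_k\in C_c^\infty$ that produce a basis of $E(u)$. All these functions are supported in $(0,h_1)$ for some $h_1<h$.

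For $c$ in a small ball of $\R^k$, the control $u_c=u+\sum c_j\omega_j$ is in the same class. Let $y_c$ be its solution. For $h_1\le t\le h$ the points $y_c(t)$ form a $k$-dimensional submanifold $S_t$, and $S_t=e^{(t-h)f_0}S_h$. The tangent space of $S_h$ at $y_c(h)$ is contained in $E(u_c)$, and by maximality it equals $E(u_c)$. Variations concentrated near $t\in(h_1,h)$ show that $E(u_c)$ contains the image of $f_i(y_c(t))$ under the differential of $e^{(h-t)f_0}$, for $i\ge1$. Hence $f_1,\dots,f_m$ are tangent to $S_t$.

It follows that $\partial_t+f_0,f_1,\dots,f_m$ are tangent to the manifold $\{(t,y):h_1<t<h,\ y\in S_t\}$. So is every bracket. Brackets have no $t$-component, so they are tangent to $S_t$, and the rank condition gives $k=n$.
\end{proof}

The last tool is the usual Gramian feedback along a regular solution.

\begin{lem}\label{lem_tube}
Let $\bar y$ be a regular solution on $[t_0,t_1]$ with control $\bar u\in C_c^\infty((t_0,t_1);\R^m)$, and let $|\bar u|<\varphi$ on $[t_0,t_1]$ with $\varphi$ continuous. There are $c,\mu_0>0$ and $v\in C_c^\infty((t_0,t_1)\times\R^n;\R^m)$, with $|v(t,y)|\le\varphi(t)$, such that the following holds. Let $0<\mu\le\mu_0$ and $t'\le t_1$, and let $y$ be an absolutely continuous curve on $[t_0,t']$ with
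\[
|y(t_0)-\bar y(t_0)|\le\mu,\qquad\int_{t_0}^{t'}|\dot y-F(y,v(t,y))|\,dt\le c\mu .
\]
Then $|y-\bar y|\le1/2$ on $[t_0,t']$. If $t'=t_1$, then also $|y(t_1)-\bar y(t_1)|\le\mu$.
\end{lem}

\begin{proof}
Let $A(t),B(t)$ be the matrices of the linearization, and let $\Lambda$ be the transition matrix of $A(t)$. For $\epsilon>0$ put
\[
Q(t)=\epsilon\Lambda(t,t_1)\Lambda(t,t_1)^\top+\int_t^{t_1}\Lambda(t,\sigma)B(\sigma)B(\sigma)^\top\Lambda(t,\sigma)^\top d\sigma,\qquad K=-B^\top Q^{-1}.
\]
Since $\dot Q=AQ+QA^\top-BB^\top$, the derivative of $\xi^\top Q^{-1}\xi$ along $\dot\xi=(A+BK)\xi$ is $-|K\xi|^2$. Now $Q(t_1)=\epsilon I$, and by regularity $Q(t_0)$ is bounded below independently of $\epsilon$. So for small $\epsilon$ the transition matrix of $A+BK$ from $t_0$ to $t_1$ has norm at most $1/4$. We cut $K$ off smoothly near $t_0$ and $t_1$, keeping this norm at most $1/2$, and set
\[
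v(t,y)=\chi(y-\bar y(t))\big[\bar u(t)+K(t)(y-\bar y(t))\big].
\]
Here $\chi:\R^n\to[0,1]$ is smooth, equals $1$ near $0$, and has such small support that $|v|\le\varphi$.

While the error $\xi=y-\bar y$ satisfies $|\xi|\le1$, it obeys $\dot\xi=(A+BK)\xi+O(|\xi|^2)+g$ with $\int|g|\le c\mu$. For $c\le1$, Gronwall's inequality gives $|\xi|\le C\mu$, which is at most $1/2$ if $\mu_0$ is small. Variation of constants then gives $|\xi(t_1)|\le\mu/2+C'\mu^2+C'c\mu$. This is at most $\mu$ when $c$ and $\mu_0$ are small.
\end{proof}

\section{Auxiliary lemmas and the main result}

We put $\theta=1+\alpha$. None of the lemmas in this section uses hypothesis (C) or the equality $f_0(0)=0$.

\subsection{Part I: Necessity of the decay condition}

The disturbance may stop at any moment. A successful controller must therefore keep the state inside the set that can be steered to zero without disturbance in the remaining time $s$. In one direction this set has width $O(s^{r_\alpha})$.

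\begin{lem}\label{lem_nec}
Suppose that, for some $x_0$ and some $M_d>0$, a causal strategy gives $x(T)=0$ for every admissible disturbance. Then $\int_{T-s}^T\rho=O(s^R)$ for every finite $R$ with $0<R\le r_\alpha$.
\end{lem}

\begin{proof}
If $r_\alpha<\infty$, we may take $R=r_\alpha$, and we apply Lemma~\ref{lem_coord}. If $r_\alpha=\infty$, we first add the $n$ coordinate vector fields to the system, with weight $R$ and with zero controls. The enlarged family has step $R$, and we apply the lemma to it. In both cases \eqref{sysz} holds and $p_n=R$.

Write $[z]=\max_j|z_j|^{1/p_j}$. By Lemma~\ref{lem_coord}(a) there are $C,\lambda_0>0$ such that the components of $G_1,\dots,G_m$ satisfy $|G_i^j(s,z)|\le C\lambda^{p_j-\theta}$ whenever $\max\{|s|,[z]\}\le\lambda\le\lambda_0$. Consequently, if $s\le\lambda\le\lambda_0$ and a trajectory with an admissible control has $[z]\le\lambda$ on $[T-s,T]$, then
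\begin{equation}\label{effort}
\int_{T-s}^T\Big|\sum_iu_iG_i^j\Big|\,dt\le C'\lambda^{p_j-\theta}s^\theta .
\end{equation}
Let $e$ be the unit vector in the direction of the last row of the invertible matrix $H(0,0)$. Admissible controls and disturbances are uniformly bounded. Hence there are $s_1\in(0,\lambda_0]$ and $\gamma>0$ such that every trajectory with $x(T)=0$ has the following properties on $[T-s_1,T]$: it stays in the coordinate neighborhood, $[z]\le\lambda_0$, $(He)_n\ge\gamma$, and $|\dot z|$ is bounded by a fixed constant.

Consider first such a trajectory with $d=0$ on $[T-s,T]$, where $0<s\le s_1$. Let $\lambda$ be the larger of $s$ and the maximum of $[z]$ on this interval. Since $z(T)=0$, \eqref{effort} gives $|z_j|\le C'\lambda^{p_j-\theta}s^\theta$ there. If $\lambda>s$, then $|z_j|=\lambda^{p_j}$ for some $j$ at some time, and so $\lambda^\theta\le C's^\theta$. In either case
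\begin{equation}\label{box}
[z(T-s)]\le C_1s,
\end{equation}
with a constant $C_1\ge1$ that does not depend on the trajectory.

Next, \eqref{box} holds for all $s\le s_1$ along the trajectory that the strategy produces for an arbitrary admissible $d$. To see this, multiply $d$ by a continuous function with values in $[0,1]$ that equals $1$ up to time $T-s$ and $0$ from time $T-s+\epsilon$ on. By causality, the state at time $T-s$ does not change. The new trajectory ends at $0$, so it satisfies \eqref{box} with $s-\epsilon$ in place of $s$. Between the two times it moves by $O(\epsilon)$. Now let $\epsilon\to0$.

Finally take $d=M_d\rho\,e$ and integrate the last equation of \eqref{sysz} over $[T-s,T]$. For small $s$, \eqref{box} and \eqref{effort} with $\lambda=C_1s$ give
\[
\gamma M_d\int_{T-s}^T\rho\,dt\le|z_n(T-s)|+C'(C_1s)^{R-\theta}s^\theta=O(s^R).\qedhere
\]
\end{proof}

\subsection{Part II: Construction of the controller}

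The linearization of \eqref{limit} at $a=0$ need not be controllable, even if the linearization of \eqref{sys} is. We therefore track a regular periodic orbit of \eqref{limit} and not its equilibrium. Leaving an equilibrium in order to gain a controllable linearization is the idea of Coron's return method \cite{CoronBook}. The rescaling below is a nonlinear counterpart of the one in \cite{CUB}.

\begin{lem}\label{lem_terminal}
Let $r_\alpha<\infty$ and let {\rm(D)} hold. There is $M_1>0$ such that, for all sufficiently small $s_0>0$, there are a nonempty open set $\Omega(s_0)$ and a $C^\infty$ admissible feedback on $[T-s_0,T)\times\R^n$ with the following properties. The feedback vanishes for $t$ near $T-s_0$. If $M_d\le M_1$ and $x(T-s_0)\in\Omega(s_0)$, then $x(t)\to0$ as $t\to T$ for every admissible disturbance. Finally, $\sup\{|x|:x\in\Omega(s_0)\}\to0$ as $s_0\to0$.
\end{lem}

\begin{proof}
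\emph{The periodic orbit.} By Lemmas~\ref{lem_coord}(b) and~\ref{lem_regular}, there are $h>0$ and $\bar b\in C_c^\infty((0,h);\R^m)$, with $|\bar b|<\Phi$, such that the solution of \eqref{limit} with $a(h)=0$ is regular. For $\xi$ in a small closed ball $\mathcal B$ around $0$, the solution with control $\bar b$ and $a(h)=\xi$ still exists on $[0,h]$ and is regular. Denote its initial point by $S(\xi)$. The entries $p_j$ of $W$ are positive, so for large $P>h$ the continuous map
\[
\xi\mapsto e^{-(P-h)W}S(\xi)
\]
sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $\xi$. Extend $\bar b$ by zero to $[0,P]$, and let $\bar a$ be the solution that starts at $S(\xi)$. It is regular, and
\[
\bar a(P)=e^{(P-h)W}\xi=\bar a(0).
\]
Apply Lemma~\ref{lem_tube} to the system \eqref{limit} and the solution $\bar a$, with $\varphi=\Phi$. We obtain constants $c$ and $\mu=\mu_0$ and a feedback $b(\tau,a)$, which we extend $P$-periodically in $\tau$. The extension is smooth. Let $\mathcal K$ be a closed ball that contains the support of $b$ in the variable $a$ and all points within distance $1$ of the orbit. None of these objects depends on $s_0$.

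\emph{The feedback.} Let $s_0<\min\{1,T\}$ be so small that the points $(s,s^Wa)$ with $0<s\le s_0$ and $a\in\mathcal K$ lie in a fixed compact part of the coordinate neighborhood, on which $\|H\|\le C$. Put
\[
\tau=\ln\frac{s_0}s,\qquad a=s^{-W}z(s,x),\qquad v(t,x)=s^\alpha b(\tau,a),
\]
with $v=0$ outside the coordinate neighborhood. This feedback is smooth and admissible, and it vanishes near $t=T-s_0$. Let $\Omega(s_0)$ be the set of states at time $T-s_0$ for which $|a-\bar a(0)|<\mu$. It is open and nonempty, and it shrinks to the origin as $s_0\to0$.

\emph{The closed loop.} Since $dt=s\,d\tau$, equation \eqref{sysz} becomes
\begin{equation}\label{closed}
\frac{da}{d\tau}=Wa+\sum_ib_i(\tau,a)\hat G_i(1,a)+\Delta(s,a)b(\tau,a)+s\,s^{-W}Hd,
\end{equation}
where the $i$-th column of $\Delta$ is $s^\theta s^{-W}G_i(s,s^Wa)-\hat G_i(1,a)$. By Lemma~\ref{lem_coord}(a), the supremum $\delta(s_0)$ of $\|\Delta\|$ over $(0,s_0]\times\mathcal K$ tends to zero with $s_0$.

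Write $r=r_\alpha$. By (D), $\kappa=\sup_{0<s\le T}s^{-r}\int_{T-s}^T\rho$ is finite. During the period $kP\le\tau\le(k+1)P$, the time to go decreases from $s_k=s_0e^{-kP}$ to $e^{-P}s_k$, and $\|s^{-W}\|=s^{-r}\le e^{rP}s_k^{-r}$. As long as $a\in\mathcal K$, the last two terms of \eqref{closed} therefore have $L^1(d\tau)$ norm over this period at most
\[
P\Phi\,\delta(s_0)+Ce^{rP}s_k^{-r}M_d\int_{T-s_k}^T\rho\,dt\le P\Phi\,\delta(s_0)+Ce^{rP}\kappa M_d .
\]
This bound does not depend on $k$. Choose $M_1$ with $Ce^{rP}\kappa M_1\le c\mu/2$, and require $P\Phi\,\delta(s_0)\le c\mu/2$.

Suppose that $|a(kP)-\bar a(0)|\le\mu$. By Lemma~\ref{lem_tube}, the solution is within distance $1/2$ of the orbit for as long as it stays in $\mathcal K$ during this period. So it cannot leave $\mathcal K$, and the same lemma gives $|a((k+1)P)-\bar a(0)|\le\mu$. By induction, $a(\tau)\in\mathcal K$ for all $\tau\ge0$. Hence $z=s^Wa\to0$, and $x(t)\to0$.
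\end{proof}

It remains to bring the state into $\Omega(s_0)$.

\begin{lem}\label{lem_glue}
Let $r_\alpha<\infty$ and let {\rm(D)} hold. Let $\bar x$ be an undisturbed solution on $[0,T]$, with an admissible control $\bar u$ and with $\bar x(T)=0$. Suppose that on some interval $J=[t_0,t_1]\subset[0,T)$ the solution is regular, $\bar u$ is continuous, and $|\bar u(t)|<\Phi(T-t)^\alpha$. Then a neighborhood of $\bar x(0)$ is robustly steered to the origin by a $C^\infty$ feedback.
\end{lem}

\begin{proof}
By regularity and the strict inequality on $J$, admissible modifications of $\bar u$ inside $J$ bring $\bar x(0)$ to any point of a neighborhood $U$ of $\bar x(t_1)$ at time $t_1$, along solutions that are regular on $J$. Pick a point of $\Omega(s_0)$ and solve the undisturbed equation backwards from it, with the control $\bar u$, starting at time $T-s_0$. Both this point and $\bar x(T-s_0)$ tend to $0$ as $s_0\to0$. By continuous dependence, for small $s_0$ the backward solution exists down to time $t_1$ and lies in $U$ at that time.

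Fix such an $s_0$. We have found an admissible control that steers $\bar x(0)$ into $\Omega(s_0)$ at time $T-s_0$ along a regular solution. Approximate it in $L^1(0,T-s_0)$ by a control $\tilde u\in C_c^\infty((0,T-s_0);\R^m)$ with $|\tilde u(t)|<\Phi(T-t)^\alpha$. If the approximation is good enough, the solution $\tilde x$ from $\bar x(0)$ is regular and ends in the open set $\Omega(s_0)$.

Apply Lemma~\ref{lem_tube} to $\tilde x$. Take $\mu\le\mu_0$ so small that the closed ball of radius $\mu$ around $\tilde x(T-s_0)$ lies in $\Omega(s_0)$. Then take $M_d\le M_1$ with $M_d\int_0^T\rho\le c\mu$. Under every admissible disturbance, the resulting feedback brings the ball of radius $\mu$ around $\bar x(0)$ into $\Omega(s_0)$. From time $T-s_0$ on we use the feedback of Lemma~\ref{lem_terminal}. Both feedbacks vanish near $t=T-s_0$, so they join smoothly.
\end{proof}

\subsection{Part III: The null controllable region}

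Let $\mathcal N$ be the set of initial states that the undisturbed system can steer to the origin at some time $T'\in[0,T)$ with an admissible control. For $\alpha=0$ it is the set where the minimum time function is less than $T$.

\begin{lem}\label{lem_region}
$\mathcal X_0\subset\mathcal N$.
\end{lem}

\begin{proof}
We use a disturbance that slows the system down. Let $v$ and $M_d$ serve $x_0$. Choose a continuous $\chi:[0,T]\to[0,1]$, not identically zero, whose support is a compact subset of $\{t\in(0,T):\rho(t)>0\}$. For small $\epsilon\in(0,1)$, the solution of
\[
\dot x=(1-\epsilon\chi(t))F(x,v(t,x)),\qquad x(0)=x_0,
\]
exists beyond the support of $\chi$ and is close there to the undisturbed closed-loop solution. It is the closed-loop solution for the disturbance $d=-\epsilon\chi F(x,v(t,x))$, which is admissible for small $\epsilon$. Hence it exists on $[0,T)$ and tends to $0$.

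In the new time $t'=t-\epsilon\int_0^t\chi$, this curve solves the undisturbed system. Its control is bounded by $\Phi(T-t)^\alpha\le\Phi(T-t')^\alpha$, and it reaches the origin at $T'=T-\epsilon\int_0^T\chi<T$.
\end{proof}

The lemmas combine to give the main result.

\begin{thm}\label{main}
Let $f_0,\dots,f_m$ be $C^\infty$ and satisfy {\rm(C)}. Let $T,\Phi>0$ and $\alpha\ge0$ be arbitrary, and let $\rho\ge0$ be continuous and not identically zero.
\begin{itemize}
\item[(i)] If $r_\alpha<\infty$ and {\rm(D)} holds, then $\mathcal X_0=\mathcal N$. Every point of $\mathcal N$, and in particular the origin, has a neighborhood that is robustly steered to the origin by one $C^\infty$ admissible feedback.
\item[(ii)] If $r_\alpha<\infty$ and {\rm(D)} fails, then $\mathcal X_0$ is empty. Moreover, for every $x_0$ and every $M_d>0$, each causal strategy fails to give $x(T)=0$ for some admissible disturbance.
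\item[(iii)] For $\rho(t)=(1-t/T)^\eta$ with $\eta\ge0$, and with $r_\alpha$ finite or not, the system \eqref{sys} is robustly locally null controllable if and only if
\[
\eta\ge r_\alpha-1 .
\]
\end{itemize}
\end{thm}

\begin{proof}
(i) Let an admissible control steer $x_0$ to the origin at time $T'<T$. Choose $\epsilon>0$ with $T'+2\epsilon<T$ and $\epsilon<\Phi(T-T'-2\epsilon)^\alpha$. Let $V$ be the neighborhood that (C) provides for this $\epsilon$. Lemma~\ref{lem_regular} gives a regular solution on $J=[T',T'+h]$ that starts at the origin and has a smooth control with $|u|<\epsilon$. If $h\le\epsilon$ is small enough, it ends in $V$. From there we return to the origin in time $\epsilon$ with $|u|\le\epsilon$, and then we rest with $u=0$ until time $T$. The concatenated solution satisfies the hypotheses of Lemma~\ref{lem_glue}. So a neighborhood of $x_0$ is robustly steered, and $\mathcal N\subset\mathcal X_0$. The opposite inclusion is Lemma~\ref{lem_region}.

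(ii) This is Lemma~\ref{lem_nec}, because a successful admissible feedback defines a causal strategy.

(iii) Here $\int_{T-s}^T\rho$ is a positive multiple of $s^{\eta+1}$. For finite $r_\alpha$ apply (i) and (ii). For $r_\alpha=\infty$ apply Lemma~\ref{lem_nec} with $R>\eta+1$.
\end{proof}

\begin{cor}\label{cor}
Consider \eqref{sysV} with $f\in C^\infty$, $\eta\ge0$ and $(A,B)$ controllable of index $\nu$, and let $T,\Phi>0$. Then $r_0\le\nu$, with equality if $f$ is linear. The system is robustly locally null controllable with $|u|\le\Phi$ if and only if $\eta\ge r_0-1$. If $\eta>r_0-1$, the feedback can be chosen continuous on all of $[0,T]\times\R^n$.
\end{cor}

\begin{proof}
Hypothesis (C) follows from the controllability of the linearization \cite{LeeMarkus}. At the origin the brackets $\mathrm{ad}_{f_0}^jf_i$ are, up to sign, the columns of $A^jB$. For linear $f$ all brackets with two or more control fields vanish. This gives the statements about $r_0$, and the equivalence is Theorem~\ref{main}(iii). If $\eta>r_0-1$, then $r_\alpha\le(1+\alpha)r_0\le\eta+1$ for small $\alpha>0$. The theorem then gives a feedback with $|v|\le\Phi(1-t/T)^\alpha$, which extends continuously by $v(T,x)=0$.
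\end{proof}

\begin{rmk}
Lemmas~\ref{lem_terminal} and~\ref{lem_glue} use only integral bounds on $d$. The feedback of Theorem~\ref{main}(i) therefore also rejects all measurable disturbances that satisfy \eqref{bounds}.
\end{rmk}

\section{Explicit calculation of a null controllable region}\label{sec_explicit}

We now turn to \eqref{sysV} with $f\in C^2$ and $(A,B)$ controllable of index $\nu$. By Brunovsk\'y's theorem \cite{Brunovsky}, after a linear change of the state variables there are a matrix $K_0$ and a diagonal matrix $D$, with entries in $\{1,\dots,\nu\}$, such that
\begin{equation}\label{brun}
DA_0-A_0D=A_0,\qquad DB=B,\qquad\text{where }A_0=A+BK_0 .
\end{equation}
The entries of $D$ number the variables of each chain of integrators, starting from the input. All norms, including the one in the bound on the disturbance, are taken in these variables. Fix $L$ and $\varepsilon$ such that the remainder $R_2(x)=f(x)-f(0)-Ax$ satisfies $|R_2(x)|\le L|x|^2$ for $|x|\le\varepsilon$.

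Let $\alpha=\eta+1-\nu\ge0$, choose $\lambda>0$, and put $A_\lambda=D+TA_0+(\alpha+\lambda)I$. When the variables are ordered by the entries of $D$, this matrix is triangular with positive diagonal. The pair $(A_\lambda,B)$ is controllable, because by \eqref{brun} the matrix $A_\lambda^jB-T^jA_0^jB$ is a combination of $B,\dots,A_0^{j-1}B$. Hence
\[
A_\lambda Q+QA_\lambda^\top=2TBB^\top
\]
has a unique solution $Q$, which is positive definite. Let $q_-$ and $q_+$ be its least and greatest eigenvalues. The feedback below is of the type used in \cite{CUB,ZhouShi}. What we add is the range of $\eta$ in which it tolerates a remainder with no triangular structure, and the optimality of that range.

\begin{thm}\label{thm_explicit}
In this setting, let $\eta\ge\max\{\nu-1,2\nu-4\}$, and let $\mu>0$ satisfy
\begin{equation}\label{radius}
\sqrt{q_+}\,\mu\le\varepsilon,\qquad T(M_d+Lq_+\mu^2)<\lambda\sqrt{q_-}\,\mu .
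\end{equation}
Such a $\mu$ exists whenever $M_d$ is small enough. Put $\sigma=1-t/T$ and
\[
u=K_0x-B^\top Q^{-1}\sigma^{-D}x .
\]
Then every closed-loop solution of \eqref{sysV} with $x_0^\top Q^{-1}x_0\le\mu^2$ satisfies, on $[0,T)$,
\[
|x(t)|\le\sqrt{q_+}\,\mu\,\sigma^{1+\alpha},\qquad|u(t)|\le\big(\|K_0\|\sqrt{q_+}+\|B\|/\sqrt{q_-}\big)\mu\,\sigma^\alpha .
\]
\end{thm}

\begin{proof}
Put $\tau=-\ln\sigma$ and $a=\sigma^{-\alpha}\sigma^{-D}x$. By \eqref{brun}, $\sigma^{-D}A_0\sigma^D=\sigma^{-1}A_0$ and $\sigma^{-D}B=\sigma^{-1}B$. Therefore
\[
\frac{da}{d\tau}=(A_\lambda-\lambda I-TBB^\top Q^{-1})a+g,\qquad g=T\sigma^{1-\alpha}\sigma^{-D}(R_2(x)+d).
\]
Let $V=(a^\top Q^{-1}a)^{1/2}$. The equation for $Q$ gives $dV/d\tau\le-\lambda V+|g|/\sqrt{q_-}$ wherever $V>0$. If $V\le\mu$, then $|x|\le\sigma^{1+\alpha}\sqrt{q_+}\,\mu\le\varepsilon$. Since $\|\sigma^{1-\alpha}\sigma^{-D}\|\le\sigma^{-\eta}$, it follows that
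\[
|g|\le T\big(M_d+Lq_+\mu^2\sigma^{2+2\alpha-\eta}\big).
\]
The exponent $2+2\alpha-\eta=\eta+4-2\nu$ is nonnegative. By \eqref{radius}, $dV/d\tau<0$ whenever $V=\mu$. So $V\le\mu$ for all $\tau\ge0$. The two estimates follow, because $u=K_0x-\sigma^\alpha B^\top Q^{-1}a$.
\end{proof}

\begin{ex}\label{ex_two}
The system
\[
\dot x_1=x_1^2+\frac{x_2}{1+x_2^2}+d_1,\qquad\dot x_2=u+d_2
\]
appears, without disturbance, in \cite[Example~6.2]{Vrabel}. Since $\rank B=1$, the main theorem of that paper does not apply to it. Here $\nu=r_0=2$, $K_0=0$ and $D=\diag(2,1)$, and we may take $L=1$ for every $\varepsilon$. For $T=\eta=\lambda=1$,
\[
A_\lambda=\begin{pmatrix}3&1\\0&2\end{pmatrix},\qquad Q=\frac1{30}\begin{pmatrix}1&-3\\-3&15\end{pmatrix},\qquad Q^{-1}=\begin{pmatrix}75&15\\15&5\end{pmatrix}.
\]
The traces give $q_+<8/15$ and $\sqrt{q_-}>1/9$, so \eqref{radius} holds with $\mu=0.1$ and $M_d=0.005$. Thus the feedback
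\[
u=-\frac{15x_1}{(1-t)^2}-\frac{5x_2}{1-t}
\]
steers the ellipse $75x_1^2+30x_1x_2+5x_2^2\le0.01$ to the origin, with uniformly bounded controls, whenever $|d(t)|\le0.005(1-t)$. By Lemma~\ref{lem_nec}, no uniformly bounded causal controller can handle an exponent $\eta<1$.
\end{ex}

\begin{ex}\label{ex_gap}
For $n\ge4$ consider
\[
\dot x_1=u+d_1,\qquad\dot x_j=x_{j-1}+d_j\quad(1<j<n),\qquad\dot x_n=x_{n-1}+x_1^2+d_n ,
\]
with $|d(t)|\le M_d(1-t/T)^\eta$. The linearization is a chain of integrators, so $\nu=n$. At the origin, the brackets $\mathrm{ad}_{f_0}^{j-1}f_1$ of length $j\le n-1$ give the first $n-1$ coordinate vectors up to sign, and $[f_1,[f_1,f_0]]=2e_n$ has length $3$. Hence $r_0\le n-1$. The first $n-1$ equations form a chain of integrators by themselves, and every bracket projects to the corresponding bracket of this chain. Hence $r_0=n-1$. By Corollary~\ref{cor}, the threshold for bounded feedback is
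\[
\eta\ge n-2,
\]
which is lower than the threshold $n-1$ of the linearized system.

Now let $v$ be any feedback that is continuous on $[0,T)\times\R^n$, locally Lipschitz in $x$, and satisfies $v(t,0)=0$. No bound on its size is assumed. We show that it fails from $x_0=0$, for every $M_d>0$, when
\[
\eta<2n-4 .
\]
Take $d=\zeta(t)M_d(1-t/T)^\eta e_n$, where $\zeta$ is continuous with values in $[0,1]$, vanishes up to time $T-s$, and equals $1$ from time $T-s/2$ on. Then $x(T-s)=0$. If the solution exists on $[0,T)$ and tends to zero, repeated integration gives
\[
0=x_n(T)=\int_{T-s}^T\Big[\frac{(T-t)^{n-2}}{(n-2)!}\,x_1+x_1^2+d_n\Big]dt\ge-\frac{s^{2n-3}}{4(2n-3)((n-2)!)^2}+cs^{\eta+1},
\]
with $c>0$ independent of $s$. Here we used $kx_1+x_1^2\ge-k^2/4$. The right-hand side is positive for small $s$, which is a contradiction.
\end{ex}

\begin{rmk}
The exponent $\max\{\nu-1,2\nu-4\}$ in Theorem~\ref{thm_explicit} is the best one that depends only on $\nu$, among locally Lipschitz feedbacks that vanish at the origin and produce uniformly bounded controls. Linear systems require $\eta\ge\nu-1$ by Lemma~\ref{lem_nec}. For $\nu\ge4$, Example~\ref{ex_gap} requires $\eta\ge2\nu-4$.
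\end{rmk}

\section{Generalization to other target points}

The threshold depends neither on local controllability nor on the target being an equilibrium. Fix $x^*\in\R^n$, and define the region $\mathcal X_{x^*}$, the step $r_\alpha$ and condition (D) with $x^*$ in place of the origin. Let $\mathcal R$ be the set of all $(t,x)\in[0,T)\times\R^n$ from which an admissible control steers the undisturbed system to $x^*$ at time $T$.

\begin{thm}\label{thm_general}
Let $f_0,\dots,f_m$ be $C^\infty$, and let the rank condition hold at $x^*$. If {\rm(D)} fails, then $\mathcal X_{x^*}$ is empty. If {\rm(D)} holds, then
\begin{itemize}
\item[(a)] the interior of $\mathcal X_{x^*}$ is a dense subset of $\{x:(0,x)\in\mathcal R\}$;
\item[(b)] a point $x_0$ at which the rank condition holds belongs to $\mathcal X_{x^*}$ if and only if $\mathcal R$ is a neighborhood of $(0,x_0)$ in $[0,T)\times\R^n$.
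\end{itemize}
\end{thm}

\begin{proof}
After a translation, $x^*=0$. The first statement is Lemma~\ref{lem_nec}.

(a) The inclusion follows by taking $d=0$. Let an admissible control steer $x_0$ to $0$ at time $T$. On $[T-h,T]$ replace it by the control from the second statement of Lemma~\ref{lem_regular}, with the bound $\Phi(T-t)^\alpha$, and solve backwards from $x(T)=0$. For small $h$ this solution exists on $[0,T]$, and its initial point tends to $x_0$ as $h\to0$. It is regular on $[T-h,T-h']$ for small $h'>0$. By Lemma~\ref{lem_glue}, its initial point is interior to $\mathcal X_{x^*}$.

(b) Suppose that $\mathcal R$ is a neighborhood of $(0,x_0)$. For small $h$, Lemma~\ref{lem_regular} gives a regular solution from $x_0$ on $[0,h]$, with a smooth control that obeys the bound strictly, and with $(h,x(h))\in\mathcal R$. Continue it to the target and apply Lemma~\ref{lem_glue}.

Conversely, let $v$ and $M_d$ serve $x_0$, and let $\bar x$ be the undisturbed closed-loop solution. Choose $0<t_1<t_2<T$ with $\rho>0$ on $[t_1,t_2]$, and a smooth function $\zeta$ that equals $0$ near $t_1$ and $1$ near $t_2$. For $(t',x')$ close to $(0,x_0)$, the undisturbed closed-loop solution $y$ through $(t',x')$ exists up to time $t_2$ and is $C^1$-close to $\bar x$ on $[t_1,t_2]$. The curve that equals $\bar x$ on $[0,t_1]$ and $\bar x+\zeta(y-\bar x)$ on $[t_1,t_2]$ is then the closed-loop solution from $x_0$ for an admissible disturbance supported in $[t_1,t_2]$. Its continuation reaches the target and coincides with $y$ from time $t_2$ on. Hence $(t',x')\in\mathcal R$.
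\end{proof}

\section{Remark on global null controllability}\label{sec_global}

Under the hypotheses of Theorem~\ref{main}(i), a compact subset of $\mathcal N$ is covered by finitely many robustly steered open sets. It is therefore served by one value of $M_d$ and finitely many feedbacks, one of which is selected according to $x_0$. In general, neither $x_0$ nor $M_d$ can be arbitrary. In Example~\ref{ex_two}, the disturbance $d=(M_d\rho,0)^\top$ gives
\[
x_1(T)\ge x_1(0)-\frac T2+M_d\int_0^T\rho\,dt
\]
for every control.

Both restrictions disappear under the hypotheses of the main theorem of \cite{Vrabel}. Its hypothesis (H2) requires a gain $K$ such that $A_{cl}=A+BK$ satisfies $\|e^{A_{cl}\tau}\|\le k_1e^{-\tilde\lambda\tau}$ for $\tau\ge0$, with $\tilde\lambda>k_1\Gamma_0$ and $\Gamma_0>\|A\|$. Since $A_{cl}^{-1}=-\int_0^\infty e^{A_{cl}\tau}d\tau$, we get $\|A_{cl}^{-1}A\|\le k_1\|A\|/\tilde\lambda<1$. Hence $BK=A_{cl}(I-A_{cl}^{-1}A)$ is invertible, so $\rank B=n$ and $\nu=r_0=1$.

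In that case let $B^+$ be a right inverse of $B$, and apply to \eqref{sysV} the elementary prescribed-time law (compare \cite{Song})
\[
u=-B^+\Big(f(x)-f(0)+\frac{2x}{T-t}\Big).
\]
The closed-loop solution satisfies
\[
\frac{x(t)}{T-t}=\frac{T-t}{T^2}\,x_0+(T-t)\int_0^t\frac{d(t')}{(T-t')^2}\,dt' .
\]
The right-hand side is bounded if $d$ is bounded, and it tends to zero if $d(t)\to0$ as $t\to T$. So for every $x_0\in\R^n$, every $M_d$ and every $\eta>0$, we obtain $x(T)=0$ with a control that is continuous on $[0,T]$.

\section*{Conclusions}

For smooth control-affine systems that satisfy (C) and the rank condition at the origin, small unknown disturbances can be rejected exactly at time $T$, with $|u|\le\Phi(T-t)^\alpha$, if and only if their envelope has mass $O(s^{r_\alpha})$ on the last $s$ units of time. The null controllable region is then the set of states that reach the origin before time $T$ without disturbance, with a tolerated amplitude that may depend on the state. The exponent is determined by Lie brackets and can be smaller than the linearization suggests. Attaining it can require a feedback that moves the state away from the origin. For systems with a $C^2$ drift, a constant input matrix and a controllable linearization, an explicit linear feedback and an explicit ellipsoid of initial states are available when $\eta\ge\max\{\nu-1,2\nu-4\}$ and $M_d$ is small.

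\end{document}
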